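# A Short Proof of Sparse Signal Recovery by gOMP Assisted mOLS

Claude

*Autonomous unpublished manuscript*

**Abstract**—The m²OLS algorithm of Mukhopadhyay, Satpathi and Chakraborty shortlists $N$ columns of a sensing matrix by correlation and keeps $L$ of them by a least squares test. Its authors proved that it recovers every $K$-sparse signal when $\delta_{LK+N}<\sqrt L/(\sqrt{K+L}+\sqrt L)$. We give a short, self-contained proof of this theorem. Both selection stages are summarized by one comparison of correlations. One triangle inequality and one Cauchy–Schwarz inequality then handle every iteration. The proof needs only a weaker condition on $\delta_{LK+1}$, which does not involve $N$. It also gives the theorem for noisy measurements, with a lower requirement on the signal-to-noise ratio.

**Index Terms**—Compressive sensing, gOMP, mOLS, m²OLS, restricted isometry property

## I. INTRODUCTION

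Compressive sensing asks for a vector $x\in\mathbb R^n$ with at most $K$ nonzero entries, given

$$y=\Phi x,\qquad \Phi\in\mathbb R^{m\times n},\quad m<n.$$

Guarantees are commonly expressed through the restricted isometry property (RIP) [1]. The constant $\delta_s$ is the least $\delta\ge0$ such that

$$(1-\delta)\|u\|_2^2\le\|\Phi u\|_2^2\le(1+\delta)\|u\|_2^2$$

for all $s$-sparse $u$. By definition, it is nondecreasing in $s$.

### A. Greedy approaches and their analyses

Orthogonal matching pursuit (OMP) repeatedly adds the column most correlated with the residual. Orthogonal least squares (OLS) adds the column that reduces the residual most. Their extensions gOMP [2] and mOLS [3] add several columns at a time. Mukhopadhyay et al. [4] combined these two rules into m²OLS. Their main result, Theorem 4.1 of [4], is that m²OLS recovers $x$ within $K$ iterations if

$$\delta_{LK+N}<\frac{\sqrt L}{\sqrt{K+L}+\sqrt L}.\tag{1}$$

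The later version [5] lowers the order $LK+N$ to $LK+N-L+1$.

These proofs bound the correlations of correct and incorrect columns separately. They distinguish the first iteration from later ones, preselection from identification, and $N\le K$ from $N>K$. They also import an isometry estimate for projected matrices from [6].

Sharper constants are known for related algorithms. Mo [7] found the sharp bound for OMP using an identity for a difference of two squared norms with a specially chosen parameter. Wen et al. extended that method to gOMP [8], using a sign vector and the RIP of a projected matrix, and to OLS [9], using an additional angle estimate. Kim and Shim [10] gave a nearly optimal bound for mOLS.

Li, Chen and Wen [11] gave further RIP conditions for m²OLS under three noise models. We know [11] only through its abstract, so our comparison of proofs does not cover it, and we claim no priority for the constants below.

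### B. Contributions of this paper

- We prove exact recovery under
$$(K+L)\,\delta_{LK+1}^2<(1-\delta_{LK+1})\,L.\tag{2}$$
This condition follows from (1), and also from its version in [5]. The proof needs no separate first iteration, no success condition for preselection, no estimate from [6], and no identity of the type used in [7]–[9].
- The same inequality gives the noisy theorems of [4], [5]. It also gives short proofs of the noiseless sufficient conditions in [7]–[9].

Two ideas are borrowed. The first is to regard OLS as a weak form of OMP, as in Foucart [12]. The second is to regard the correlation vector as an approximation of the current estimation error. This is familiar from CoSaMP [13], from Davenport and Wakin's analysis of OMP [14], and from hard thresholding pursuit [15], where errors on disjoint index sets are also merged by Cauchy–Schwarz. Our contribution is to combine these ideas in the chain of inequalities (6).

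## II. PRELIMINARIES

### A. Notation

- Vector norms are Euclidean. As in [4], the columns $\phi_1,\dots,\phi_n$ of $\Phi$ have unit norm.
- $T$ is the support of $x$, so $|T|\le K$.
- $u_\Lambda$ and $\Phi_\Lambda$ consist of the entries and columns indexed by $\Lambda$.
- $P_\Lambda$ is the orthogonal projection onto the span of $\Phi_\Lambda$, and $P_\Lambda^\perp=I-P_\Lambda$.
- $\delta:=\delta_{LK+1}$. We assume $\delta<1$, which every recovery condition below implies.

### B. Lemmas

We use two standard facts and include their proofs.

**Lemma 2.1.** *If $z$ is supported in $U$ and $|U|\le LK+1$, then $\|(\Phi^t\Phi z-z)_U\|\le\delta\|z\|$.*

*Proof:* By the RIP, the symmetric matrix $\Phi_U^t\Phi_U-I$ has all its eigenvalues in $[-\delta,\delta]$. ∎

**Lemma 2.2.** *Let $|\Lambda|\le LK$ and $r=P_\Lambda^\perp y$. Define the gain of an index $i$ as $g_i=\|r\|^2-\|P^\perp_{\Lambda\cup\{i\}}y\|^2$. Then*

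$$(1-\delta)\,g_i\le\langle\phi_i,r\rangle^2\le g_i.$$

*Proof:* If $i\in\Lambda$, all three terms vanish. Otherwise put $a=P_\Lambda^\perp\phi_i$, so that $\|a\|\le1$. We have $a=\Phi u$ for some $u$ supported in $\Lambda\cup\{i\}$ with $u_i=1$, so $\|a\|^2\ge1-\delta$. Adding $\phi_i$ enlarges the span of $\Phi_\Lambda$ by the orthogonal direction $a$. Hence $g_i\|a\|^2=\langle a,y\rangle^2=\langle\phi_i,r\rangle^2$. ∎

## III. THE m²OLS ALGORITHM

Table I recalls the algorithm of [4]. Ties may be broken arbitrarily. We take the residual tolerance to be zero, since no fixed positive tolerance allows recovery of arbitrarily small signals. The choice $N=L$ gives gOMP, and $N=n$ gives mOLS.

**TABLE I: m²OLS**

| Step | Operation |
|---|---|
| Input | $y$, $\Phi$, $K$, and integers $1\le L\le N\le n$ |
| Initialize | $k=0$, $T^0=\emptyset$, $x^0=0$, $r^0=y$ |
| Loop | Repeat the next five steps while $k<K$ and $r^k\ne0$ |
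| Preselect | $S^{k+1}$ indexes the $N$ entries of $\Phi^tr^k$ largest in magnitude |
| Identify | $h^{k+1}$ is an $L$-element subset of $S^{k+1}$ minimizing $\sum_{i\in h^{k+1}}\lVert P^\perp_{T^k\cup\{i\}}y\rVert^2$ |
| Augment | $T^{k+1}=T^k\cup h^{k+1}$ |
| Estimate | $x^{k+1}$ minimizes $\lVert y-\Phi u\rVert$ over $u$ supported in $T^{k+1}$ |
| Update | $r^{k+1}=y-\Phi x^{k+1}$, and $k$ increases by one |
| Output | $\hat T$ indexes the $K$ entries of $x^k$ largest in magnitude; $\hat x$ equals $x^k$ on $\hat T$ and zero elsewhere |

Since $|T^k|\le Lk\le LK$ and $\delta<1$, each least squares estimate is unique. Its residual is $r^k=P^\perp_{T^k}y$.

## IV. SIGNAL RECOVERY WITHOUT NOISE

For the step $k$ under consideration, write

$$c=\Phi^tr^k,\qquad z=x-x^k,\qquad\theta=1-\delta.$$

The correlation vector $c$ vanishes on $T^k$. The error $z$ is supported in $T\cup T^k$ and agrees with $x$ on $T\setminus T^k$. The next two lemmas hold for any $y$, so they will also serve in Section V.

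The first says that a selected column is almost as well correlated with the residual as any rejected column.

**Lemma 4.1.** *If $j\in h^{k+1}$ and $i\notin h^{k+1}$, then*

$$c_j^2\ge\theta\,c_i^2.\tag{3}$$

*Proof:* If $i\notin S^{k+1}$, preselection gives $c_j^2\ge c_i^2$. If $i\in S^{k+1}$, identification gives $g_j\ge g_i$, where the gains are taken with $\Lambda=T^k$. Lemma 2.2 then yields $c_j^2\ge\theta g_j\ge\theta g_i\ge\theta c_i^2$. ∎

The second says that the algorithm can miss part of $T$ only if $c$ is a poor approximation of $z$ at some step.

**Lemma 4.2.** *Suppose the algorithm ends without having selected all of $T$. Then there are a step $k$ with $d:=|T\setminus T^k|\ge1$ and a set $U\supseteq T\cup T^k$ with $|U|\le LK+1$ such that*

$$\sqrt{\theta L}\,\|z\|\le\sqrt{\theta L+d}\;\|(c-z)_U\|.\tag{4}$$

*Proof:* Call an iteration successful if it adds a new index of $T$. Let $k\ge0$ be the number of consecutive successful iterations at the start of the run. Then $1\le d\le K-k$, so $k\le K-1$. Put $A=T\cup T^k$.

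If $r^k=0$, then $c=0$ and (4) holds with $U=A$. Otherwise iteration $k+1$ takes place, and $h=h^{k+1}$ is disjoint from $T\setminus T^k$. Put $W=h\setminus A$ and $U=A\cup W$. Then

$$|U|\le Lk+(K-k)+L\le(L-1)(K-1)+K+L=LK+1.$$

Since $c$ vanishes on $T^k$, we have $\|c_A\|=\|c_{T\setminus T^k}\|$ and $\|c_W\|=\|c_h\|$. Summing (3) over all $i\in T\setminus T^k$ and $j\in h$ therefore gives

$$\theta L\,\|c_A\|^2\le d\,\|c_W\|^2.\tag{5}$$

The vector $z$ is supported in $A$, so $z_W=0$. Apply the triangle inequality, then (5), then Cauchy–Schwarz:

$$
\begin{aligned}
\sqrt{\theta L}\,\|z\|
&\le\sqrt{\theta L}\,\|(c-z)_A\|+\sqrt{\theta L}\,\|c_A\|\\
&\le\sqrt{\theta L}\,\|(c-z)_A\|+\sqrt d\,\|(c-z)_W\|\\
&\le\sqrt{\theta L+d}\;\|(c-z)_U\|.
\end{aligned}\tag{6}
$$

This is (4). ∎

The main theorem now follows.

**Theorem 4.1.** *If $\Phi$ satisfies (2), then m²OLS recovers every $K$-sparse $x$ from $y=\Phi x$ within $K$ iterations. In particular, it does so under (1), even with $\delta_{LK+N}$ replaced by $\delta_{LK+1}$.*

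*Proof:* Suppose some index of $T$ is never selected, and take $k$ and $U$ from Lemma 4.2. Here $c=\Phi^t\Phi z$, so (4) and Lemma 2.1 give

$$\sqrt{(1-\delta)L}\,\|z\|\le\sqrt{K+L}\;\delta\,\|z\|.$$

Since $d\ge1$, we have $z\ne0$, and this contradicts (2).

Thus the final selected set contains $T$. On that set $x$ is the unique least squares solution, and keeping its $K$ largest entries returns $\hat x=x$.

Finally, $\delta\le\delta_{LK+N}$, and the inequality $\delta<\sqrt L/(\sqrt{K+L}+\sqrt L)$ rearranges to $\delta\sqrt{K+L}<(1-\delta)\sqrt L$. Squaring and using $(1-\delta)^2\le1-\delta$ gives (2). ∎

*Remark.* When $N=L$, only the first case in the proof of Lemma 4.1 occurs, so we may take $\theta=1$. The same argument then proves recovery by gOMP under $\delta_{LK+1}<\sqrt{L/(K+L)}$. This is the condition of [8], and for $L=1$ it is the sharp condition of [7]. Appendix A improves $\theta$ for general $N$.

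## V. SIGNAL RECOVERY IN THE PRESENCE OF NOISE

Now let $y=\Phi x+e$ with $x\ne0$, and put $x_{\min}=\min_{i\in T}|x_i|$. As in [4], define

$$\mathrm{snr}=\frac{\|\Phi x\|^2}{\|e\|^2},\qquad\kappa=\frac{x_{\min}}{\|x\|/\sqrt K}.$$

Condition (2) says exactly that

$$\Delta:=\sqrt{(1-\delta)L}-\delta\sqrt{K+L}>0.$$

**Theorem 5.1.** *Suppose that (2) holds and*

$$\sqrt{\mathrm{snr}}>\frac{(1+\delta)\sqrt{2LK}}{\kappa\,\Delta}.\tag{7}$$

*Then m²OLS selects all of $T$ within $K$ iterations, and $T\subseteq\hat T$. In particular, $\hat T=T$ when $|T|=K$.*

### A. Proof of Theorem 5.1

Since $\|\Phi x\|\le\sqrt{1+\delta}\,\|x\|$, condition (7) implies

$$\Delta\,x_{\min}>\sqrt{2L(1+\delta)}\,\|e\|.\tag{8}$$

Suppose some index of $T$ is never selected, and take $k$ and $U$ from Lemma 4.2. Now $c=\Phi^t\Phi z+\Phi^te$. By the RIP, $\Phi_U^t$ has operator norm at most $\sqrt{1+\delta}$. With Lemma 2.1, this gives

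$$\|(c-z)_U\|\le\delta\|z\|+\sqrt{1+\delta}\,\|e\|.$$

Substituting in (4), we obtain $\Delta\|z\|\le\sqrt{(L+d)(1+\delta)}\,\|e\|$. But $\|z\|\ge\sqrt d\,x_{\min}$ and $L+d\le2Ld$, which contradicts (8).

It remains to check the output step. At the final step $k$ we have $T\subseteq T^k$, so $\Phi z=-P_{T^k}e$ and $\sqrt{1-\delta}\,\|z\|\le\|e\|$. As $\Delta\le\sqrt{(1-\delta)L}$, inequality (8) gives $x_{\min}>\sqrt2\,\|z\|$. For $i\in T$ and $j\notin T$, it follows that

$$|x_i^k|-|x_j^k|\ge x_{\min}-|z_i|-|z_j|\ge x_{\min}-\sqrt2\,\|z\|>0.$$

Hence $T\subseteq\hat T$. ∎

### B. Comparison with the earlier conditions

Theorem 5.1 of [4] and Theorem 4.2 of [5] assume $L\le K$, the bound $\delta_R<\sqrt L/(\sqrt{K+L}+\sqrt L)$, and

$$\sqrt{\mathrm{snr}}>\frac{(1+\delta_R)(\sqrt M+\sqrt K)\sqrt K}{\kappa\left(\sqrt{L(1-2\delta_R)}-\delta_R\sqrt K\right)}.\tag{9}$$

Here $(R,M)=(LK+N,\,N)$ in [4], and $(R,M)=(LK+N-L+1,\,L)$ in [5]. The bound on $\delta_R$ implies (2), makes the denominator in (9) positive, and gives $\delta\le\delta_R<1/2$.

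We have $\sqrt{1-\delta}-\sqrt{1-2\delta}\ge\delta/2$. Since $L\le K$, we also have $\sqrt{K+L}-\sqrt K\le\sqrt L/2$. Therefore

$$\Delta\ge\sqrt{L(1-2\delta)}-\delta\sqrt K\ge\sqrt{L(1-2\delta_R)}-\delta_R\sqrt K.$$

Moreover, $\sqrt{2L}\le\sqrt M+\sqrt K$. So (9) implies (7), and Theorem 5.1 contains both earlier results.

## VI. CONCLUSION AND FUTURE WORK

The recovery guarantees of [4] and [5] follow from the comparison (3) and the chain (6), with or without noise. The proof uses nothing about the selection rule beyond (3), which explains why the size $N$ of the shortlist drops out of the conditions. We have not determined the sharp isometry threshold of m²OLS for general $L$ and $N$.

## APPENDIX A
## A SHARPER CONSTANT

This appendix is not needed for the theorems above. It shows that the same proof reaches the constant obtained for mOLS in [10], where the order is the smaller number $LK-L+2$. For $L=1$ and $N=n$, it gives Theorem 1 of [9].

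**Proposition A.1.** *The conclusion of Theorem 4.1 holds if $\delta_{LK+1}<\sqrt{L/(K+2L-1)}$.*

*Proof:* We first show that $\|P_\Lambda^\perp\phi_i\|^2\ge1-\delta^2$ when $|\Lambda|\le LK$ and $i\notin\Lambda$. This estimate is Lemma 3 of [9].

Write $P_\Lambda\phi_i=\Phi w$ with $w$ supported in $\Lambda$, and put $s=\|\Phi w\|$. We may assume $s>0$. Let $b_i$ be the $i$th standard basis vector. The vectors $sb_i\pm w$ have equal norms. Since $\langle\phi_i,\Phi w\rangle=s^2$, their images under $\Phi$ have squared norms $2s^2(1\pm s)$. The RIP gives $(1-\delta)(1+s)\le(1+\delta)(1-s)$, that is, $s\le\delta$. Hence $\|P_\Lambda^\perp\phi_i\|^2=1-s^2\ge1-\delta^2$.

Lemma 2.2 therefore holds with $1-\delta^2$ in place of $1-\delta$, and with $1$ in its place when $\Lambda=\emptyset$. So (3) and (4) hold with $\theta=1-\delta^2$, and with $\theta=1$ when $k=0$.

If an index of $T$ is missed, (4) and Lemma 2.1 give $\theta L\le\delta^2(L+d)$. For $k=0$, this implies $L\le\delta^2(K+L)$. For $k\ge1$, we have $d\le K-1$, so $(1-\delta^2)L\le\delta^2(K+L-1)$. In both cases $L\le\delta^2(K+2L-1)$, contrary to the hypothesis. Thus all of $T$ is selected, and $\hat x=x$ as before. ∎
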